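# Cutting Edges to Prove Alarm Clustering NP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Alarm clustering condenses the output of an intrusion detection system into large groups of similar alarms. Julisch showed that the underlying problem is NP-complete by a reduction from CLIQUE. This paper gives a more direct proof, which starts from INDEPENDENT SET. The nodes of a graph become the alarms, and one counting identity shows that an optimal cluster is an independent set whenever one of the required size exists. The reduction is presented, illustrated, and compared with the original.

## 1. Introduction

Intrusion detection systems raise far more alarms than an analyst can inspect. Julisch [4] proposed to group similar alarms and to remove the common cause of each group. In his framework, a group is summarized by one generalized alarm, called its *cover*. The average distance from the alarms to the cover is the group's *dissipation*. His theorem says that minimizing dissipation, subject to a minimum group size, is NP-complete.

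The proof given here rests on the following observation. Join every two nodes of a graph $G$ by a line. All sets of $k$ nodes then touch equally many lines. Now cut in two each line that is an edge of $G$. A cut gives a set one more piece to touch exactly when the set contains both ends of the line. Thus, the sets that touch no extra pieces are the independent sets. Once nodes are read as alarms and pieces as attributes, the number of pieces touched by a set of three or more nodes is its dissipation.

The contribution of this paper is twofold. First, the observation yields a proof of Julisch's theorem whose only outside ingredient is the NP-completeness of INDEPENDENT SET. Second, the proof shows that the problem stays hard for logs of 0/1 alarms in which no value has yet been generalized.

### 1.1. Related Work

The closest work is Julisch's proof [4, Appendix A], which is the simplest earlier proof known to us. It turns edges into alarms and nodes into attributes, requests a cluster of at least $\binom{k}{2}$ alarms, and recovers a $k$-clique from the cover. We keep his idea of using an incidence matrix as the log. Section 3 compares the two arguments.

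The matrix we use comes from a known device, namely padding a graph with pendant edges until all original nodes have equal degree. J. Guo et al. [3] and T. Koana et al. [6] use such padding for partial vertex cover and related problems. E. Eiben et al. [2, Theorem 6] pad incidence vectors in this way to prove that finding pairwise distant binary vectors is hard. Up to all-zero coordinates, our alarms are their vectors for the complement of $G$. We claim only the application to dissipation, and not the device itself.

Finally, charging a group of records for each attribute on which they disagree is familiar from $k$-anonymity, as studied by A. Meyerson and R. Williams [7].

### 1.2. Paper Overview

Section 2 recalls the framework and states the theorem. Section 3 discusses what the new reduction saves and what it costs. Section 4 concludes, and Appendix A contains the complete proof.

## 2. The Framework for Alarm Clustering

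This section restates the definitions of [4] and makes the decision problem explicit.

### 2.1. Notation

Let $A_1,\dots,A_n$ be *attributes*. The values of $A_i$ are the nodes of a finite rooted tree $\mathcal T_i$, its *taxonomy*, which is listed in the input. A value $y$ *generalizes* a value $x$ if $y$ is $x$ or an ancestor of $x$. In that case, $\delta(x,y)$ denotes the number of tree edges between them.

An *alarm* $\mathbf a$ has one value $\mathbf a[A_i]$ for each attribute. An *alarm log* $\mathcal L$ is a finite set of alarms.

### 2.2. Dissipation and Alarm Clusters

Let $C\subseteq\mathcal L$ be non-empty. Its *cover* $\mathbf c$ is the most specific alarm that generalizes all members of $C$ in every attribute. In other words, $\mathbf c[A_i]$ is the lowest common ancestor of the values that $A_i$ takes on $C$. The *dissipation* of $C$ is

$$\Delta(C):=\frac1{|C|}\sum_{\mathbf a\in C}\sum_{i=1}^n\delta(\mathbf a[A_i],\mathbf c[A_i]).\tag{1}$$

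**Definition 1 (Alarm Clustering Problem)** Given $\mathcal L$, the taxonomies, and a positive integer $\mathit{min\_size}$, find a set $C\subseteq\mathcal L$ of least dissipation among those with $|C|\ge\mathit{min\_size}$. The *decision version* also takes a rational bound $B$, and asks whether some $C\subseteq\mathcal L$ satisfies $|C|\ge\mathit{min\_size}$ and $\Delta(C)\le B$.

**Theorem 1** *The alarm clustering problem, in its decision version, is NP-complete. It remains so when every taxonomy consists of a root* ANY *with two leaves $0$ and $1$, and only leaves occur in the log.*

*Proof:* Appendix A shows membership in NP and gives a reduction from INDEPENDENT SET. □

An optimal cluster settles the decision version for every $B$. Finding one is therefore NP-hard.

## 3. Discussion

Three steps of the proof in [4] are no longer needed:

**Evaluating the average.** In [4], logged values lie at different depths, and the average (1) is evaluated using the fact that every alarm has exactly two ones. Here, each attribute contributes the same amount, 0 or 1, for every alarm of the cluster.

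**The extremal step.** The original proof uses that $\binom k2$ edges span at least $k$ nodes, with equality only for a clique. Here, the number of edges inside the cluster is a summand of the dissipation.

**Decoding the solution.** In [4], a cluster is a set of edges, and the desired nodes are read off its cover. Here, the cluster is the desired set of nodes.

The price is the cutting step, which uses quadratically many attributes. Both proofs are elementary and the original is already short, so the gain is mainly one of directness.

Nothing is lost in strength. The instances of [4] use the two-element taxonomy $1\to0$, and our log works for that taxonomy as well. In the notation of Appendix A, the cover then has a 1 on exactly the pieces that touch $C$, and every alarm has $N-1$ ones. The right-hand side of equation (2) therefore drops by $N-1$, and it suffices to lower $B$ by the same amount.

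The reduction also sets $\mathit{min\_size}=k$ rather than $\binom k2$. Assuming the Exponential Time Hypothesis, INDEPENDENT SET on $N$ nodes cannot be solved in time $f(k)N^{o(k)}$ for any computable $f$ [1]. Our instances have size polynomial in $N$. Under the same hypothesis, alarm clustering on inputs of size $S$ thus cannot be solved in time $f(\mathit{min\_size})\,S^{o(\mathit{min\_size})}$. The original reduction gives this conclusion only for the exponent $o(\sqrt{\mathit{min\_size}})$.

## 4. Conclusion & Future Work

This paper has derived the NP-completeness of alarm clustering from a single count: dissipation can be made equal to the number of edges inside a cluster, plus a term that depends only on the cluster's size. The logs constructed for this purpose have at least as many attributes as alarms, whereas the operational log in [4] has seven attributes and more than 150,000 alarms. How quickly such narrow logs can be clustered optimally is a natural subject for further work.

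## A. NP Completeness by Cutting Edges

*Proof of Theorem 1:* The problem is in NP, because the cover and the dissipation of a given set can be computed in polynomial time.

INDEPENDENT SET asks whether a simple graph $G$ on $N$ nodes has $k$ pairwise non-adjacent nodes. It is CLIQUE for the complement graph, and hence NP-complete [5]. We assume $3\le k\le N$, as all other instances can be decided in polynomial time. The following steps build a clustering instance in polynomial time (Figure 1):

**(1)** Join every two nodes by a *line*, and cut in two each line that is an edge of $G$. Call the uncut lines and the halves *pieces*. An uncut line *touches* both of its end nodes, and a half touches only its own.

**(2)** Make each piece an attribute, with root ANY and leaves $0$ and $1$. Make each node an alarm, with value 1 on the pieces that touch it and 0 elsewhere. (Distinct nodes $u,v$ give distinct alarms, since the line from $u$ to a third node has a piece that touches $u$ but not $v$.)

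**(3)** Let $p(s):=\binom N2-\binom{N-s}2$ be the number of lines with an end in a given set of $s$ nodes. This number is non-decreasing in $s$. Set $\mathit{min\_size}:=k$ and $B:=p(k)$.

Let $C$ be a set of at least $k$ nodes, and let $e(C)$ be the number of edges of $G$ inside $C$. A piece that does not touch $C$ has value 0 throughout $C$, and adds nothing to $\Delta(C)$. A piece that touches $C$ takes both values on $C$, because it touches at most two nodes and $|C|\ge3$. Its cover value is then ANY, and it adds exactly 1.

Hence, $\Delta(C)$ is the number of pieces that touch $C$. Each line with an end in $C$ supplies one such piece, except that a cut line with both ends in $C$ supplies two. Therefore,

$$\Delta(C)=p(|C|)+e(C).\tag{2}$$

If $C$ is an independent set of size $k$, then (2) gives $\Delta(C)=B$. Conversely, if $|C|\ge k$ and $\Delta(C)\le B$, then (2) gives $e(C)\le p(k)-p(|C|)\le0$, so $C$ is an independent set of size at least $k$. □

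| Alarm | 12, half at 1 | 12, half at 2 | 23, half at 2 | 23, half at 3 | 13 | 14 | 24 | 34 |
|---|:-:|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
| 1 | 1 | 0 | 0 | 0 | 1 | 1 | 0 | 0 |
| 2 | 0 | 1 | 1 | 0 | 0 | 0 | 1 | 0 |
| 3 | 0 | 0 | 0 | 1 | 1 | 0 | 0 | 1 |
| 4 | 0 | 0 | 0 | 0 | 0 | 1 | 1 | 1 |
| Cover of $\{1,3,4\}$ | ANY | 0 | 0 | ANY | ANY | ANY | ANY | ANY |

**Figure 1.** The log for the graph with nodes $1,2,3,4$ and edges $12$ and $23$. For $k=3$, the bound is $B=6$, and the independent set $\{1,3,4\}$ attains it.
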